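\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bfgamma}{\boldsymbol{\gamma}}
\newcommand{\bfomega}{\boldsymbol{\omega}}
\newcommand{\bftheta}{\boldsymbol{\vartheta}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sX}{\mathsf{X}}
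\allowdisplaybreaks

\begin{document}

\title{Method of Moments Estimation for Multi-Factor Affine Stochastic Volatility Models: Closed Forms and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We construct closed-form moment estimators for affine stochastic volatility models with any number $d$ of independent variance factors, with leverage, and with price and variance jumps of unspecified law. Only returns at a fixed frequency are used. We first show that certain fixed integer combinations of return cumulants are the ordinary moments of a measure with one atom per factor. We then recover the atoms by linear algebra and prove a central limit theorem with explicit covariance. It holds at every parameter value, without the Feller condition, and extends a theorem of Wu, Yang and Hu for the one-factor Heston model. Finally, we show that the minimax rate for estimating the factors from $N$ returns is exactly $N^{-1/(4q-2)}$ when up to $q$ factors may cluster, and that the same moments attain it.
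\end{abstract}
\emph{keywords}: affine jump diffusion; multi-factor Heston model; method of moments; identification; minimax rate.\\
MSC subject classification: 62F12; 62M05; 62C20; 60J25.

\section{Introduction}
Stochastic volatility (SV) models of affine type are a standard tool in option pricing, because their characteristic functions can be computed from Riccati equations \citep{dps}. The basic example is the model of \citet{heston}. Applications usually add jumps in the price \citep{bates}, jumps in the variance \citep{bns,ejp}, or further variance factors \citep{bz}. When only returns at a fixed frequency are recorded, all of these ingredients are hidden. It is then unclear whether the parameters are identified, whether a formula recovers them, and how accurately any method can do so. We answer these questions by the method of moments (MM).

Likelihood-based inference has to integrate out the variance, for example by Markov chain Monte Carlo \citep{ejp}, or to replace the likelihood by a simpler criterion. The most general result of the second kind that we know is due to \citet{kr}. They prove consistency and asymptotic normality, with a computable covariance, for a Gaussian quasi-likelihood estimator in partially observed affine and polynomial models. Their estimator is defined implicitly, and identifiability is a hypothesis of their general theory.

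For moment-based inference, limit theorems for empirical moments of returns were given by \citet{gjl}. \citet{yang} obtain closed-form estimators when the variance is a L\'evy-driven Ornstein--Uhlenbeck process. The work closest to ours is \citet{wyh}. They invert five moments of the one-factor Heston model and, under the Feller condition, prove a central limit theorem with explicit covariance (their Theorems 3.1 and 3.2). For models with jumps or two factors they discuss moment equations but do not solve them. Later work \citep{wh24,wh25} computes moments from parameters in many more models. The inverse problem is delicate even in the Heston model: on the surface $\sigma=4k\rho$ the five moments of \citet{wyh} do not determine the parameters, so this surface has to be excluded from their Theorem 3.2 (Appendix C1).

In this paper, we solve the inverse problem for any number of independent factors, each with its own leverage and its own unspecified law of simultaneous price and variance jumps. Theorem \ref{thm:clt} gives closed-form estimators and their central limit theorem at every parameter value. Here ``closed form'' means arithmetic, elementary functions, one singular value decomposition and finitely many $d\times d$ eigenvalue problems. In particular, we estimate all parameters of the Heston, SVJ, SVIJ, SVCJ and BNS models with their usual jump laws, and of their multi-factor versions. The limit theorem cannot be uniform when factors approach each other, and Theorem \ref{thm:minimax} determines what is possible there. If up to $q$ factors may cluster, matching the same moments achieves the rate $N^{-1/(4q-2)}$, and no estimator does better. For an unrestricted two-factor Heston model the optimal rate is thus $N^{-1/6}$. To our knowledge, both results are new.

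The main step is Proposition \ref{prop:mix}, which turns the SV model into a finite moment problem. The tools that we apply afterwards are borrowed. The inversion is a matrix form of Prony's method; see \citet{kunis} for the multivariate problem. The exponent $1/(4q-2)$ and the idea of moment matching come from finite mixtures with independent observations \citep{hk,wy,doss}. Our lower bound is suggested by the Poisson decomposition of square-root diffusions of \citet{py}.

Section 2 introduces the model and computes the cumulants of the returns. Section 3 constructs the estimators and proves the central limit theorem. Section 4 gives the optimal rates, and Section 5 concludes. The appendices prove two lemmas used in Section 4 and give the formulas for the parametric models.

\section{Affine Stochastic Volatility Model}
Let $s(t)$ be the asset price. We assume that $d\log s(t)=dL(t)+\sum_{j=1}^d dX_j(t)$, where
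\begin{align}
dX_j(t)&=-\tfrac12v_j(t)\,dt+\sqrt{v_j(t)}\,dW_j^s(t)+dZ_j^s(t),\label{eq:X}\\
dv_j(t)&=k_j(\theta_j-v_j(t))\,dt+\sigma_j\sqrt{v_j(t)}\,dW_j^v(t)+dZ_j^v(t).\label{eq:v}
\end{align}
Here $k_j>0$, $\theta_j\ge0$, $\sigma_j\ge0$, and the Wiener processes $W_j^s,W_j^v$ have correlation $\rho_j\in[-1,1]$. The L\'evy process $(Z_j^s,Z_j^v)$ is the sum of its jumps $(\Delta_s,\Delta_v)\in\R\times[0,\infty)$. Its L\'evy measure $\nu_j$ satisfies $\int(|\Delta_s|+\Delta_v)^nd\nu_j<\infty$ for all $n\ge1$ and is otherwise arbitrary. The process $L$ is any L\'evy process with finite moments; it contains the drift $\mu t$. We write $L_p$ for the $p$th cumulant of $L(1)$. The pairs $(W^s_j,W^v_j)$, the pairs $(Z^s_j,Z^v_j)$ and $L$ are all independent.

For $d=1$, the Heston model has $\nu_1=0$ and $L(t)=\mu t$. The SVJ model adds jumps to $L$, and the SVIJ model adds a measure $\nu_1$ carried by $\{\Delta_s=0\}$ as well. The SVCJ model has simultaneous jumps, and the BNS model has $\sigma_1=\theta_1=0$.

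We work with the stationary solution. Equation \eqref{eq:v} has a pathwise unique nonnegative solution, and solutions driven by the same noise stay ordered \citep{fl}. The solutions started from $0$ at time $-n$ therefore increase with $n$. Their moments of each order are bounded, by It\^o's formula and induction on the order. The limit is a stationary solution with finite moments, and it is a shift-equivariant function of the increments of the noise. Hence, for a fixed $h>0$, the returns
\[
y_i\triangleq\log s(ih)-\log s((i-1)h)
\]
and the sampled variances form a stationary ergodic sequence. We describe the dynamics of factor $j$ by
\[
\xi_j\triangleq(k_j,c_j,r_j),\qquad c_j\triangleq\sigma_j^2/(2k_j),\qquad r_j\triangleq\rho_j\sigma_j,
\]
and we assume that
\begin{equation}\label{eq:min}
\var(v_j(0))>0\ \text{ for every }j,\qquad \xi_1,\dots,\xi_d\ \text{ are distinct.}
\end{equation}
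This only says that no factor is redundant. A constant factor can be absorbed in $L$, and by \eqref{eq:affine} below two factors with the same $\xi$ merge into one on adding their $\theta$'s and $\nu$'s. Equal rates $k_j$ are allowed.

\subsection{Baseline one-factor model}
Cumulants add over independent factors, so we first take one factor and drop the index $j$. Put
\[
R(u,w)\triangleq\tfrac12(u^2-u)+(ru-k)w+kcw^2,\qquad
F(u,w)\triangleq k\theta w+\int(e^{u\Delta_s+w\Delta_v}-1)\,d\nu .
\]
For $u\in\mathrm i\R$ and $\operatorname{Re}w\le0$, the solution $\psi_t=\psi_t(u,w)$ of $\partial_t\psi_t=R(u,\psi_t)$, $\psi_0=w$, stays in the closed left half-plane, and \citep{dfs}
\begin{equation}\label{eq:affine}
\E\big[e^{u(X(t)-X(0))+wv(t)}\mid v(0)\big]=\exp\Big\{\int_0^tF(u,\psi_\tau)\,d\tau+\psi_tv(0)\Big\}.
\end{equation}
Near the origin of this half-plane define
\[
G(w)\triangleq\log\E[e^{wv(0)}],\qquad H(u,w)\triangleq F(u,w)+G'(w)R(u,w).
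\]
The chain rule gives
\begin{equation}\label{eq:tele}
\int_0^tF(u,\psi_\tau)\,d\tau+G(\psi_t)-G(w)=\int_0^tH(u,\psi_\tau)\,d\tau .
\end{equation}
For $u=0$ the left side vanishes by stationarity. Thus $H(0,w)=0$, and
\begin{equation}\label{eq:H}
H(u,w)=\int(e^{u\Delta_s}-1)e^{w\Delta_v}d\nu+G'(w)\big[\tfrac12(u^2-u)+ruw\big].
\end{equation}
Let $\kappa_n\triangleq G^{(n)}(0)$, $\nu^{p,n}\triangleq\int\Delta_s^p\Delta_v^n\,d\nu$ and $\eta^{p,n}\triangleq\partial_u^p\partial_w^nH(0,0)$. By \eqref{eq:H}, for $n\ge0$,
\begin{equation}\label{eq:eta}
\eta^{1,n}=\nu^{1,n}+nr\kappa_n-\tfrac12\kappa_{n+1},\qquad
\eta^{2,n}=\nu^{2,n}+\kappa_{n+1},\qquad
\eta^{p,n}=\nu^{p,n}\quad(p\ge3).
\end{equation}
In particular, $\eta^{2,1}\ge\var(v(0))>0$. Expanding $H(0,w)=0$ gives
\begin{equation}\label{eq:kappa}
\nu^{0,1}=k(\kappa_1-\theta),\qquad \nu^{0,n}=nk\big(\kappa_n-(n-1)c\kappa_{n-1}\big)\quad(n\ge2).
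\end{equation}

We can now say what will be estimated in the full model. Fix an integer $Q\ge3$, let $I\triangleq\{(p,n):p,n\ge1,\ p+n\le Q\}$, and set
\[
\bfeta_j\triangleq(\eta_j^{p,n})_{(p,n)\in I},\qquad
\bar\eta^p\triangleq L_p+\sum_{j}\eta_j^{p,0},\qquad
\bftheta\triangleq\big((\xi_j,\bfeta_j)_{j\le d},\ \bar\eta^1,\dots,\bar\eta^Q\big).
\]
We shall see that $\bftheta$ determines every joint moment of the returns of order at most $Q$. It therefore contains everything that these moments can identify.

\subsection{Cumulants of returns}
Let $\cum(p_0,\dots,p_l)$ be the joint cumulant in which $y_i$ appears $p_i$ times, $0\le i\le l$. The functions above are smooth near the origin of their domains. We identify them with their formal Taylor series, so no convergence is needed, and we write $[z^n]f$ for a Taylor coefficient. Put
\[
\lambda\triangleq e^{-kh},\qquad \tilde t\triangleq(1-e^{-kt})/k,\qquad a\triangleq r-c,\qquad b\triangleq c(r-c/2),
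\]
so that $\tilde h=(1-\lambda)/k$. The classical substitution $w=z/(1+cz)$ linearizes the Riccati equation at $u=0$. For general $u$ it gives
\begin{equation}\label{eq:z}
\partial_tz=-kz+u\big(-\tfrac12+az+bz^2\big)+\tfrac12u^2(1+cz)^2 .
\end{equation}
Let $\Psi_t(u,z)$ be the flow of \eqref{eq:z}. We define
\begin{gather*}
\Phi(u,z)\triangleq\int_0^hH\Big(u,\frac{\Psi_t(u,z)}{1+c\Psi_t(u,z)}\Big)dt,\qquad f_p(z)\triangleq\partial_u^p\Phi(0,z),\\
(D_pf)(z)\triangleq\partial_u^p\big[f(\Psi_h(u,z))\big]_{u=0}.
\end{gather*}
Since $\Psi_h(0,z)=\lambda z$, we have $D_0z^n=\lambda^nz^n$. For $p\ge1$, the operator $D_p$ annihilates constants and lowers the order of vanishing at $z=0$ by at most $p$.

\begin{lemma}\label{lem:cum}
If $l\ge1$ and $p_0,p_l\ge1$, then
\[
\cum(p_0,\dots,p_l)=\sum_{j=1}^d(D_{j,p_l}\cdots D_{j,p_1}f_{j,p_0})(0).
\]
Moreover, $\cum(p)=hL_p+\sum_jf_{j,p}(0)$.
\end{lemma}
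\begin{proof}
Take one factor and small $u_0,\dots,u_l\in\mathrm i\R$. Put $w_l=0$ and $w_{i-1}=\psi_h(u_i,w_i)$. By \eqref{eq:affine} and the Markov property, its contribution to $\log\E[\exp\sum_iu_iy_i]$ is
\[
\sum_{i=0}^l\int_0^hF(u_i,\psi_t(u_i,w_i))\,dt+G(w_{-1}).
\]
By \eqref{eq:tele} this equals $\sum_i\Phi(u_i,z_i)$, where $z_l=0$ and $z_{i-1}=\Psi_h(u_i,z_i)$. Only $\Phi(u_0,z_0)$ depends on $u_0$. We differentiate it successively in $u_0,u_1,\dots,u_l$. The process $L$ has independent increments, so it contributes only to cumulants of a single return.
\end{proof}

The series $\Phi$ is linear in the numbers $\eta^{i,m}$, $i\ge1$, $m\ge0$. The series that multiplies $\eta^{i,m}$ is divisible by $u^i$ and has order at least $i+m$ in $(u,z)$. For $m=0$ it is $hu^i/i!$. Hence, for $n\ge1$, the coefficient $[z^n]f_p$ involves only those $\eta^{i,m}$ with $m\ge1$, $i\le p$ and $i+m\le p+n$. The multiplier of $\eta^{p,n}$ itself is $\frac1{n!}\int_0^he^{-nkt}dt>0$. Therefore
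\begin{equation}\label{eq:tri}
\bfeta\longmapsto([z^n]f_p)_{(p,n)\in I}\quad\text{is an invertible linear map,}
\end{equation}
triangular in the lexicographic order. In the same way, $f_p(0)=h\eta^{p,0}+\tau_p(\xi)^T\bfeta$ for $p\le Q$ and some vector $\tau_p(\xi)$, so that
\begin{equation}\label{eq:marg}
\cum(p)=h\bar\eta^p+\sum_j\tau_p(\xi_j)^T\bfeta_j .
\end{equation}
The coefficients in \eqref{eq:tri} and \eqref{eq:marg} are integrals of exponential polynomials, found by solving \eqref{eq:z} order by order. They are elementary analytic functions of $\xi\in(0,\infty)\times\R^2$. Together with Lemma \ref{lem:cum}, this shows that $\bftheta$ determines all cumulants of order at most $Q$.

We need a few coefficients of the operators $D_p$. Differentiating \eqref{eq:z} in $u$, and then in the initial value, we find
\begin{align*}
\partial_u\Psi_t(0,z)&=-\tilde t/2+ate^{-kt}z+b\tilde te^{-kt}z^2,\\
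\partial_z\Psi_h(u,0)&=\exp\int_0^h\big[-k+u(a+2b\Psi_t(u,0))+u^2c(1+c\Psi_t(u,0))\big]dt\\
&=\lambda\exp\big\{ahu+\big(ch-b(h-\tilde h)/k\big)u^2+O(u^3)\big\}.
\end{align*}
The linear part of $\Psi_h$ is $\lambda z-\tilde hu/2$. It follows that
\begin{equation}\label{eq:coef}
\begin{aligned}
{[z]}D_1z&=ah\lambda,&\qquad [z]D_2z&=\lambda\big(a^2h^2+2ch-2b(h-\tilde h)/k\big),\\
[z^2]D_1z&=b\tilde h\lambda,& [z]D_{n-1}z^n&=n!\,\lambda(-\tilde h/2)^{n-1}\quad(n\ge1).
\end{aligned}
\end{equation}

Our aim is to isolate these coefficients for all factors at once. A polynomial in $D_0$ can select one power of $z$, but its coefficients depend on the unknown $\lambda_j$. The way out is that delaying the last return by one period multiplies the contribution of factor $j$ by exactly $\lambda_j$, provided that this return appears once.

To use this, take noncommuting symbols $\sd_0,\sd_1,\dots$ and a symbol $\st$ that commutes with all of them. For $p_0\ge1$ put
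\[
K(\st^m\sd_{p_0}\cdots\sd_{p_l})\triangleq\cum(p_0,\dots,p_l,\underbrace{0,\dots,0}_{m},1),
\]
and extend $K$ linearly. Let $M\triangleq Q+4d-3$ and, for $1\le n\le M$,
\[
\sP_n\triangleq\prod_{1\le i\le M,\ i\ne n}(\sd_0-\st^i),\qquad
\pi_n\triangleq\prod_{1\le i\le M,\ i\ne n}(\lambda^n-\lambda^i)\ne0 .
\]
Set $\sX_1\triangleq\st$, $\sX_2\triangleq\sd_1\sP_1$, $\sX_3\triangleq\sd_1\sP_2\sd_1\sP_1$ and $\sX_4\triangleq\sd_2\sP_1$. For a multi-index $\alpha\in\mathbb N_0^4$ with $|\alpha|\le2d-1$, define $\mathbf m_\alpha\in\R^I$ by
\begin{equation}\label{eq:m}
m_\alpha^{p,n}\triangleq K\big(\sd_p\,\sP_n\,\sd_{n-1}\,\sP_1\,\sX_1^{\alpha_1}\sX_2^{\alpha_2}\sX_3^{\alpha_3}\sX_4^{\alpha_4}\big).
\end{equation}
This is a finite combination of cumulants of order at most $\bar Q\triangleq Q+4d-2$. Its coefficients are integers that do not depend on the parameters. Finally, define $x(\xi)\in\R^4$ by
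\begin{equation}\label{eq:x}
x(\xi)\triangleq\Big(\lambda,\ \ \pi_1ah\lambda,\ \ -\pi_1\pi_2b\tilde h^2\lambda^2,\ \ \pi_1\lambda\big(a^2h^2+2ch-2b(h-\tilde h)/k\big)\Big).
\end{equation}
The four coordinates can be solved in turn:
\begin{equation}\label{eq:inv}
\begin{gathered}
k=-\frac{\log x_1}{h},\qquad a=\frac{x_2}{\pi_1h\lambda},\qquad b=-\frac{x_3}{\pi_1\pi_2\tilde h^2\lambda^2},\\
c=\frac1{2h}\Big(\frac{x_4}{\pi_1\lambda}-a^2h^2+\frac{2b(h-\tilde h)}{k}\Big),\qquad r=a+c .
\end{gathered}
\end{equation}
Thus $x(\cdot)$ has a left inverse $\xi(\cdot)$ that is smooth on all of $(0,1)\times\R^3$.

\begin{proposition}\label{prop:mix}
There is an invertible matrix $T(\xi)$, explicit and analytic in $\xi\in(0,\infty)\times\R^2$, such that in every model with at most $d$ factors
\begin{equation}\label{eq:mix}
\mathbf m_\alpha=\sum_jx(\xi_j)^\alpha\,\bfomega_j\quad(|\alpha|\le2d-1),\qquad\text{where }\ \bfomega_j\triangleq T(\xi_j)\bfeta_j\ne0 .
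\end{equation}
\end{proposition}
\begin{proof}
For every series $g$ we have $(D_1D_0^mg)(0)=-\frac12\tilde h\lambda^m[z]g$. By Lemma \ref{lem:cum}, the contribution of one factor to \eqref{eq:m} is therefore obtained as follows. Start with $f_p$. Read the remaining symbols from left to right, applying $D_i$ for $\sd_i$ and multiplying by $\lambda$ for $\st$. At the end, take $-\tilde h/2$ times the coefficient of $z$.

Under this rule, $\sP_n$ maps $g$ to $\pi_n([z^n]g)z^n$ plus a constant plus $O(z^{M+1})$. Constants remain constants. The indices of the symbols after the first one add up to at most $n-1+2|\alpha|\le M-1$, so a term $O(z^{M+1})$ ends as $O(z^2)$. Both remainders can thus be discarded at every step.

By \eqref{eq:coef}, the block $\sP_n\sd_{n-1}\sP_1$ maps $f_p$ to $\pi_n\pi_1n!\,\lambda(-\tilde h/2)^{n-1}([z^n]f_p)\,z$, and $\sX_i$ maps $z$ to $x_i(\xi)z$. For example, $\sX_3$ first produces $\pi_2b\tilde h\lambda z^2$ and then $\pi_2b\tilde h\lambda\cdot\pi_1(-\tilde h\lambda)z$. This proves \eqref{eq:mix} with
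\[
\omega^{p,n}=\pi_n\pi_1n!\,\lambda(-\tilde h/2)^{n}\,[z^n]f_p .
\]
The prefactors are nonzero, so $T(\xi)$ is invertible by \eqref{eq:tri}. Lastly, $\bfomega_j\ne0$ because $\eta_j^{2,1}>0$.
\end{proof}

\section{Parameter estimation}
We first give the limit theorem for the sample moments. We then build the estimators from Proposition \ref{prop:mix} and obtain their limit law.

Suppose that $y_1,\dots,y_N$ are observed. Choose $l$ so that every cumulant in \eqref{eq:m} involves only $y_0,\dots,y_l$. Let $\varphi_i$ be the vector of monomials of degrees $1,\dots,\bar Q$ in $(y_i,\dots,y_{i+l})$, and put
\[
\bfgamma\triangleq\E[\varphi_0],\qquad\hat{\bfgamma}\triangleq\frac1{N-l}\sum_{i=1}^{N-l}\varphi_i .
\]
Cumulants are polynomials in moments. Replacing $\bfgamma$ by $\hat{\bfgamma}$ in these polynomials defines $\widehat{\cum}(p)$ and $\hat{\mathbf m}_\alpha$.

Let $\F_i$ be generated by the increments of the noise up to time $ih$. Let $\chi_i$ be the vector of monomials of degrees $1,\dots,\bar Q$ in $(v_1(ih),\dots,v_d(ih))$, centered at their means. The generator of $(\log s,v_1,\dots,v_d)$ does not raise the degree of a polynomial, and conditional moments are given by the exponential of its matrix on polynomials \citep{ckt}. This yields explicit matrices $A$ and $B$ with
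\[
\E[\chi_{i+1}\mid\F_i]=A\chi_i,\qquad\E[\varphi_{i+1}\mid\F_i]=\bfgamma+B\chi_i .
\]
The generator maps $\prod_jv_j^{n_j}$ to $-(\sum_jn_jk_j)\prod_jv_j^{n_j}$ plus terms of lower degree. Hence $A$ is triangular, with diagonal entries $\prod_j\lambda_j^{n_j}\in(0,1)$.

\begin{theorem}\label{thm:mom}
We have $\hat{\bfgamma}\to\bfgamma$ almost surely and $\sqrt N(\hat{\bfgamma}-\bfgamma)\xrightarrow{d}\mathcal N(0,\Sigma)$, where
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{|i|\le l}\cov(\varphi_i,\varphi_0)+\Gamma+\Gamma^T,\qquad
\Gamma\triangleq B(\mathrm{Id}-A)^{-1}\cov(\chi_l,\varphi_0).
\end{equation}
Moreover, $\E|\hat{\bfgamma}-\bfgamma|^2\le C/(N-l)$. The constant is uniform when the $\xi_j$ stay in a compact subset of $(0,\infty)\times\R^2$ and the $\theta_j$, and the $\nu_j^{p,n}$ and $L_p$ of order at most $2\bar Q$, stay bounded.
\end{theorem}
\begin{proof}
The first assertion is the ergodic theorem. For $i>l$,
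\begin{equation}\label{eq:pred}
\E[\varphi_i-\bfgamma\mid\F_l]=BA^{i-l-1}\chi_l .
\end{equation}
Since $\varphi_0$ is $\F_l$-measurable, the autocovariances decay geometrically and $\sum_{i>l}\cov(\varphi_i,\varphi_0)=\Gamma$. Thus $N\var(\hat{\bfgamma})\to\Sigma$.

We now use the martingale approximation of \citet{gordin}. By \eqref{eq:pred}, the series $U_i\triangleq\sum_{m\ge i}\E[\varphi_m-\bfgamma\mid\F_{i+l}]$ converges in $L^2$, and
\[
\varphi_i-\bfgamma=\big(U_{i+1}-\E[U_{i+1}\mid\F_{i+l}]\big)+U_i-U_{i+1}.
\]
The terms in parentheses are stationary, ergodic, square-integrable martingale differences, so they satisfy the central limit theorem \citep{bill}. The other terms telescope to a sum that is bounded in $L^2$. This proves the convergence in law.

Finally, $A$, $B$ and the covariances in \eqref{eq:Sigma} are continuous functions of the quantities listed in the statement, by \eqref{eq:kappa} and the matrix exponential formula. On the stated sets, $A$ is bounded and triangular, with diagonal bounded away from $1$. Hence $\sum_i\|A^i\|$ is uniformly bounded, and so is the sum of the norms of the autocovariances.
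\end{proof}

\begin{remark}
Formula \eqref{eq:Sigma} is a finite expression in polynomial moments, which can be evaluated by the matrix exponential formula. The same polynomial structure underlies the covariance formulas of \citet{wyh} and \citet{kr}.
\end{remark}

We turn to the parameters. Let $\mathcal A\triangleq\{\alpha\in\mathbb N_0^4:|\alpha|\le d-1\}$, let $e_1,\dots,e_4$ be the unit multi-indices, and let $e_0\triangleq0$. For $i=0,\dots,4$, let $\mathbf H_i$ be the matrix with rows indexed by $\alpha\in\mathcal A$, columns indexed by $(\beta,\iota)\in\mathcal A\times I$, and entries $\hat m^\iota_{\alpha+\beta+e_i}$. A superscript $+$ denotes the Moore--Penrose inverse. The estimator $\hat{\bftheta}$ is computed in four steps.
\begin{enumerate}
\item Let the columns of $\mathbf U$ be the $d$ leading left singular vectors of $\mathbf H_0$. Form the $d\times d$ matrices $\mathbf Z_i=\mathbf U^T\mathbf H_i(\mathbf U^T\mathbf H_0)^+$, $i=1,\dots,4$.
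\item Among $n=0,1,\dots,3\binom d2$, take the first value that maximizes the smallest distance between the $d$ eigenvalues of $\mathbf Z_1+n\mathbf Z_2+n^2\mathbf Z_3+n^3\mathbf Z_4$. Let $\Pi_1,\dots,\Pi_d$ be the spectral projections of this matrix.
\item Put $\hat x_j=(\tr(\Pi_j\mathbf Z_i))_{i=1}^4$ and $\hat\xi_j=\xi(\hat x_j)$, using \eqref{eq:inv}.
\item With $\hat{\mathbf V}=[\hat x_j^\alpha]_{\alpha\in\mathcal A,\,j\le d}$, put
\[
\hat{\bfeta}_j=T(\hat\xi_j)^{-1}\sum_{\alpha\in\mathcal A}(\hat{\mathbf V}^+)_{j\alpha}\,\hat{\mathbf m}_\alpha,\qquad
\hat{\bar\eta}^p=\frac1h\Big(\widehat{\cum}(p)-\sum_j\tau_p(\hat\xi_j)^T\hat{\bfeta}_j\Big).
\]
\end{enumerate}
If a step is undefined or gives non-real values, we set $\hat{\bftheta}=0$. For $d=1$, Steps 1--3 reduce to $\hat x_{1,i}=\hat{\mathbf m}_{e_i}^T\hat{\mathbf m}_0/|\hat{\mathbf m}_0|^2$. The labels of the factors have no meaning, so in the next statement we label the estimated factors by proximity to the true ones. We write $\hat{\bftheta}=g(\hat{\bfgamma})$.

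\begin{theorem}\label{thm:clt}
Let $d\ge1$, $Q\ge3$ and $h>0$. In every model \eqref{eq:X}--\eqref{eq:min}, the map $g$ is differentiable at $\bfgamma$ and $g(\bfgamma)=\bftheta$. Consequently, $\hat{\bftheta}\to\bftheta$ almost surely and
\[
\sqrt N(\hat{\bftheta}-\bftheta)\xrightarrow{d}\mathcal N(0,J_g\Sigma J_g^T),
\]
where $J_g$ is the Jacobian of $g$ at $\bfgamma$ and $\Sigma$ is given by \eqref{eq:Sigma}.
\end{theorem}
\begin{proof}
We first run the four steps on the population moments. The points $x_j=x(\xi_j)$ are distinct, by \eqref{eq:min} and \eqref{eq:inv}. For each $j$, some product of $d-1$ affine functions equals $1$ at $x_j$ and $0$ at the other points. Hence $\mathbf V=[x_j^\alpha]_{\alpha,j}$ has rank $d$. The matrix $\mathbf W=[x_j^\beta\omega_j^\iota]_{j,(\beta,\iota)}$ also has rank $d$. Indeed, a linear relation between its rows with coefficients $t_j$ forces $t_j\omega_j^\iota=0$ for all $j$ and $\iota$, and $\bfomega_j\ne0$. By Proposition \ref{prop:mix},
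\[
\mathbf H_0=\mathbf V\mathbf W,\qquad\mathbf H_i=\mathbf V\operatorname{diag}(x_{1,i},\dots,x_{d,i})\mathbf W .
\]
Thus $\mathbf U$ spans the range of $\mathbf V$, the matrix $\mathbf S=\mathbf U^T\mathbf V$ is invertible, and
\[
\mathbf Z_i=\mathbf S\operatorname{diag}(x_{1,i},\dots,x_{d,i})\mathbf S^{-1}.
\]
Call $n$ good if the $d$ numbers $x_{j,1}+nx_{j,2}+n^2x_{j,3}+n^3x_{j,4}$ are distinct. Each pair of points excludes at most three values, so a good $n$ is available in Step 2. For every good $n$ we have $\mathbf Z_i=\sum_jx_{j,i}\Pi_j$, with the same rank-one projections $\Pi_j$. Step 3 then returns $x_j$ and $\xi_j$. Step 4 returns $\bfeta_j$ and $\bar\eta^p$, by \eqref{eq:mix} and \eqref{eq:marg}.

Now perturb the moments. At $\bfgamma$ the matrix $\mathbf H_0$ has rank exactly $d$, so its leading singular subspace varies smoothly nearby. A change of orthonormal basis in this subspace conjugates all $\mathbf Z_i$ by the same matrix and leaves $\hat x_j$ unchanged. We may therefore take $\mathbf U$ smooth. The pseudo-inverses are applied to matrices of full rank, so they are smooth too. By continuity of eigenvalues, Step 2 selects a good $n$ throughout a neighborhood of $\bfgamma$. For each fixed good $n$, the eigenvalues stay simple and real, and the four steps define a smooth map $g_n$.

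It remains to check that the maps $g_n$ have a common differential at $\bfgamma$. Differentiating $\Pi_j^2=\Pi_j$ gives $\Pi_m(d\Pi_j)\Pi_m=0$ for every $m$. Since $\mathbf Z_i=\sum_mx_{m,i}\Pi_m$ at $\bfgamma$, we get $\tr((d\Pi_j)\mathbf Z_i)=0$ there. Hence
\[
d\hat x_{j,i}=\tr(\Pi_j\,d\mathbf Z_i),
\]
which does not depend on $n$. The remaining operations do not involve $n$. Near $\bfgamma$, the map $g$ thus agrees at each point with one of finitely many smooth maps that share their value and differential at $\bfgamma$. So $g$ is differentiable at $\bfgamma$, and Theorem \ref{thm:mom} and the delta method complete the proof.
\end{proof}

In particular, the triples $(k_j,\sigma_j^2,\rho_j\sigma_j)$ are identified, and are estimated at rate $N^{-1/2}$, with no knowledge of the jump laws. With the usual parametric jump laws, all parameters are recovered.

\begin{corollary}\label{cor:par}
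Suppose that all $d$ factors are of the same one of the following types:
\begin{itemize}
\item[(a)] $\sigma_j>0$ and no jumps;
\item[(b)] $\sigma_j>0$ and exponential jumps in the variance only;
\item[(c)] $\sigma_j=\theta_j=0$ and exponential jumps in the variance only (so there is no parameter $\rho_j$);
\item[(d)] $\sigma_j>0$ and simultaneous jumps, where $\Delta_v$ is exponential and, given $\Delta_v$, the jump $\Delta_s$ is normal with mean affine in $\Delta_v$ and constant variance.
\end{itemize}
Suppose that $L(t)$ is specified either as $\mu t$ or as $\mu t$ plus a compound Poisson process with normal jumps. Let all jump rates and jump variances be positive. Then the full parameter vector has a closed-form estimator that is strongly consistent and asymptotically normal at rate $N^{-1/2}$, at every parameter value satisfying \eqref{eq:min}.
\end{corollary}
\begin{proof}
Take $Q=8$. Appendix C2 expresses every parameter as an explicit function of $\bftheta$ that is smooth near the true value. Apply Theorem \ref{thm:clt} and the delta method.
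\end{proof}

\begin{remark}
An upper bound on the number of factors suffices. If $\mathbf H_0$ is built with this bound, the proof above shows that its population rank is the true number of factors. By Theorem \ref{thm:mom}, the number of its sample singular values above $N^{-1/4}$ equals this rank with probability tending to one. Using this number in Steps 1--4 preserves asymptotic normality.
\end{remark}

\section{Optimal rates of convergence}
We now ask how well the factors can be estimated uniformly, when some of them may be close together. Such factors cannot be matched one by one, so we estimate the measure
\[
\mathcal M\triangleq\sum_j\eta_j^{2,1}\,\delta_{\xi_j}.
\]
In the absence of simultaneous jumps, the weight of $\xi_j$ is simply $\var(v_j(0))$. Errors are measured in the bounded Lipschitz norm
\[
\|\mathcal S\|\triangleq\sup\Big\{\int f\,d\mathcal S:\ |f|\le1,\ \operatorname{Lip}(f)\le1\Big\},
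\]
which plays the role of the Wasserstein distance when the total mass is unknown.

Fix $h,\ell,C_0>0$ and a compact set $\Xi\subset\{k>0,\ c\ge0,\ r^2\le2kc\}$ with nonempty interior in $\R^3$. For $1\le q\le d$, let $\mathcal P_{d,q}$ be the class of models with at most $d$ factors such that
\begin{itemize}
\item every $\xi_j$ lies in $\Xi$, and no open ball of radius $\ell$ contains more than $q$ of the $\xi_j$;
\item $\theta_j$, $\int(|\Delta_s|+\Delta_v)^nd\nu_j$ and $|L_n|$ are at most $C_0$, for $1\le n\le8d+2$.
\end{itemize}
For $q=1$ the factors are separated. For $q=d$ no separation is imposed.

\begin{theorem}\label{thm:minimax}
There are constants $0<C_1\le C_2<\infty$ such that, for all large $N$,
\[
C_1N^{-1/(4q-2)}\le\inf_{\hat{\mathcal M}}\ \sup_{\mathcal P_{d,q}}\E\|\hat{\mathcal M}-\mathcal M\|\le C_2N^{-1/(4q-2)},
\]
where the infimum is over all estimators based on $y_1,\dots,y_N$. The upper bound is attained by minimum distance matching of the quantities \eqref{eq:m} with $Q=3$. The lower bound already holds for $q$-factor Heston models without jumps whose factors lie in any given neighborhood of an interior point of $\Xi$.
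\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $Q=3$, so that $2\bar Q=8d+2$. For a model $P$ write $\mathbf m(P)=(\mathbf m_\alpha)_{|\alpha|\le2d-1}$. Fix a sequence of models in $\mathcal P_{d,q}$ whose images are dense in $\mathbf m(\mathcal P_{d,q})$. Let $\hat P$ be the first one for which $|\mathbf m(\hat P)-\hat{\mathbf m}|$ is within $N^{-1/2}$ of its infimum over the class, and let $\hat{\mathcal M}$ be the measure of $\hat P$. If $P$ is the true model, then
\[
\delta\triangleq|\mathbf m(\hat P)-\mathbf m(P)|\le2|\hat{\mathbf m}-\mathbf m(P)|+N^{-1/2}.
\]
The vector $\hat{\mathbf m}$ is a fixed polynomial in $\hat{\bfgamma}$, and $\bfgamma$ is bounded on the class. Hence $\min(1,|\hat{\mathbf m}-\mathbf m(P)|)\le C|\hat{\bfgamma}-\bfgamma|$, and Theorem \ref{thm:mom} gives $\E[\min(1,\delta)]\le CN^{-1/2}$ uniformly.

Mark the parameters of $\hat P$ with a hat. For $\iota\in I$, consider the signed measure on $\R^4$
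\[
\mathcal S^\iota\triangleq\sum_j\hat\omega_j^\iota\,\delta_{x(\hat\xi_j)}-\sum_j\omega_j^\iota\,\delta_{x(\xi_j)} .
\]
It has at most $2d$ atoms, and its total variation is bounded by \eqref{eq:eta} and \eqref{eq:kappa}. By Proposition \ref{prop:mix}, its moments of degree at most $2d-1$ are bounded by $\delta$. Choose a compact box $\mathcal K\subset(0,1)\times\R^3$ that contains $x(\Xi)$. Since $\xi(\cdot)$ is Lipschitz on $\mathcal K$, every ball of some fixed radius contains at most $2q$ atoms of $\mathcal S^\iota$. Lemma A in Appendix A gives
\[
\|\mathcal S^\iota\|\le C\min(1,\delta)^{1/(2q-1)}.
\]
Since $\bfeta_j=T(\xi_j)^{-1}\bfomega_j$, every test function $f$ satisfies
\[
\int f\,d(\hat{\mathcal M}-\mathcal M)=\sum_{\iota\in I}\int f(\xi(x))\,\big[T(\xi(x))^{-1}\big]_{(2,1),\iota}\,\mathcal S^\iota(dx).
\]
The integrands on the right are bounded and Lipschitz on $\mathcal K$, uniformly in $f$. They extend to $\R^4$ by composition with the projection onto $\mathcal K$. Thus $\|\hat{\mathcal M}-\mathcal M\|\le C\min(1,\delta)^{1/(2q-1)}$, and Jensen's inequality gives the upper bound.

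\emph{Lower bound.} An interior point of $\Xi$ corresponds to some $k_0>0$, $\sigma>0$ and $|\rho|<1$. Let $n=2q-1$ and $\delta>0$. For $i=0,\dots,n$, take a factor without jumps, with these $\sigma$ and $\rho$, and with
\begin{equation}\label{eq:alt}
k_i=k_0+i\delta,\qquad k_i\theta_i=a_*\binom ni,\qquad a_*\triangleq2^{-n}k_0C_0 .
\end{equation}
Let model $0$ consist of the factors with even $i$ and model $1$ of those with odd $i$, both with $L=0$. Each has $q$ factors and belongs to $\mathcal P_{d,q}$ for small $\delta$. The atoms of $\mathcal M_1$ have weights bounded below and lie at distance at least $\delta$ from those of $\mathcal M_0$. Testing with $\min(1,\operatorname{dist}(\cdot,\operatorname{supp}\mathcal M_0))$ gives $\|\mathcal M_1-\mathcal M_0\|\ge\delta/C$.

By Lemma B in Appendix B, the two laws of $(y_1,\dots,y_N)$ are at total variation distance at most $C\sqrt N\delta^{n}$. This is at most $1/2$ when $\delta$ is a small multiple of $N^{-1/(2n)}$. By the triangle inequality, the two risks of any estimator then add up to at least $\|\mathcal M_1-\mathcal M_0\|/2$. Since $2n=4q-2$, the lower bound follows.
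\end{proof}

\section{Conclusion}
We have shown that the return cumulants of a multi-factor affine SV model contain the moments of a measure with one atom per factor. This gives identification, closed-form estimators and a central limit theorem at every parameter value. It also gives the exact minimax rate when factors cluster. Our results are asymptotic. We do not claim that the covariance in Theorem \ref{thm:clt} is the smallest possible, and it may be large when $k_jh$ is small or when factors are close. We have not studied finite-sample performance. The construction uses the independence of the factors and the known coefficient $-1/2$ in \eqref{eq:X}. Interacting factors, unknown risk premia and state-dependent jump intensities are left for future work.

\appendix
\section*{Appendix A: Moment comparison}
The following lemma is a version, for signed measures with clustered atoms, of the moment comparison inequalities of \citet{wy} and \citet{doss}. As in the first of these papers, the proof rests on polynomial interpolation.

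\begin{lemmaA}
Let $\mathcal S$ be a signed measure on $\R^4$ with at most $n$ atoms, all of norm at most $C_*$, and with total variation at most $C_*$. Suppose that every open ball of radius $4\ell_*$ contains at most $m$ atoms, where $m\ge2$, and that $|\int x^\alpha d\mathcal S|\le\delta$ for $|\alpha|\le n-1$. Then $\|\mathcal S\|\le C\min(1,\delta)^{1/(m-1)}$, where $C$ depends only on $n,m,\ell_*,C_*$.
\end{lemmaA}
\begin{proof}
We may assume $\delta>0$. Put $\epsilon=\delta^{1/(m-1)}$. If $\epsilon>\min(1,\ell_*)$, the bound on the total variation suffices, so assume the contrary. By a fixed finite partition of unity, it is enough to bound $\int f\,d\mathcal S$ for a test function $f$ supported in a ball $B(x_0,\ell_*)$ with $|x_0|\le C_*+\ell_*$. Let $f_\epsilon$ be its mollification at scale $\epsilon$. Then $f_\epsilon$ is supported in $B(x_0,2\ell_*)$, we have $|f-f_\epsilon|\le\epsilon$, and the derivatives of $f_\epsilon$ of order at most $m-1$ are bounded by $C\epsilon^{2-m}$.

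Let $a_0,\dots,a_{m'-1}$ be the atoms in $B(x_0,4\ell_*)$, so that $m'\le m$. If there are none, the integral is zero. Let $P_1(x)$ be the product of $\langle a'-x,a'-x_0\rangle$ over the other atoms $a'$. Each term of this product is at least $4\ell_*^2$ on $B(x_0,3\ell_*)$. So $\bar f=f_\epsilon/P_1$, extended by zero, is smooth and satisfies derivative bounds of the same form.

The Kergin interpolant of $\bar f$ is
\[
P_2(x)=\sum_{i=0}^{m'-1}\int_{S_i}\bar f^{(i)}(t_0a_0+\dots+t_ia_i)[x-a_0,\dots,x-a_{i-1}]\,dt,
\]
where $\bar f^{(i)}$ is the $i$th differential and $S_i$ is the simplex $\{t\in[0,1]^{i+1}:t_0+\dots+t_i=1\}$ with uniform measure of mass $1/i!$. It agrees with $\bar f$ at $a_0,\dots,a_{m'-1}$ \citep{mic}. Hence $P_1P_2$ agrees with $f_\epsilon$ at every atom. It has degree at most $n-1$ and coefficients bounded by $C\epsilon^{2-m}$. Therefore
\[
\Big|\int f\,d\mathcal S\Big|\le C_*\epsilon+\Big|\int P_1P_2\,d\mathcal S\Big|\le C_*\epsilon+C\epsilon^{2-m}\delta\le C\epsilon.\qedhere
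\]
\end{proof}

\section*{Appendix B: A total variation bound for multi-factor Heston models}
\begin{lemmaB}
Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(y_1,\dots,y_N)$ in the two models defined by \eqref{eq:alt}. There are $C,\delta_0>0$ such that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le CN\delta^{2n}$ for all $N\ge1$ and $\delta\le\delta_0$.
\end{lemmaB}
\begin{proof}
We replace the constant drift of each factor by Poisson arrivals of a small amount $\epsilon\in(0,1]$ of variance. We bound the distance uniformly in $\epsilon$, and then let $\epsilon\to0$.

\emph{Step 1: one arrival.} Let $\mathbb Q_k$ be the law of the path $(X,v)$ that solves \eqref{eq:X}--\eqref{eq:v} with $\theta=0$, no jumps, parameters $k,\sigma,\rho$, and initial value $(0,\epsilon)$. The path is constant after the time $\zeta$ at which $v$ reaches zero. We have
\begin{equation}\label{eq:psi0}
\psi_t(0,w)=\frac{e^{-kt}w}{1-c(1-e^{-kt})w}.
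\end{equation}
Letting $w\to-\infty$ in \eqref{eq:affine} gives
\begin{equation}\label{eq:ext}
\mathbb Q_k(\zeta>t)=1-\exp\Big\{-\frac{\epsilon}{c(e^{kt}-1)}\Big\}\le\frac{\epsilon}{c(e^{kt}-1)}.
\end{equation}
By a time change, $IV\triangleq\int_0^\zeta v\,dt$ is the first zero of $t\mapsto\epsilon-kt+\sigma W(t)$ for a Wiener process $W$. It is thus inverse Gaussian, and
\begin{equation}\label{eq:ig}
\E_k[e^{\beta IV}]=\exp\big\{\epsilon\big(k-\sqrt{k^2-2\sigma^2\beta}\big)/\sigma^2\big\},\qquad\beta<k^2/(2\sigma^2).
\end{equation}

Write $W^v=\rho W^s+\sqrt{1-\rho^2}\,W^\perp$ under $\mathbb Q_{k_0}$, and put $\bar\sigma=\sigma\sqrt{1-\rho^2}>0$. A drift added to $W^\perp$ changes the equation of $v$ and leaves that of $X$ unchanged. By Girsanov's theorem, for $\tau\ge0$,
\[
\mathcal E_\tau\triangleq\frac{d\mathbb Q_{k_0+\tau}}{d\mathbb Q_{k_0}}=\exp\Big\{-\frac\tau{\bar\sigma}\int_0^\zeta\sqrt v\,dW^\perp-\frac{\tau^2}{2\bar\sigma^2}IV\Big\}.
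\]
To justify this, stop when $\int v\,dt$ reaches a given level. Novikov's condition and uniqueness in law give the formula on the event that $IV$ is below this level. Since $IV<\infty$ under both laws, the level may tend to infinity.

\emph{Step 2: finite differences.} For $p\in\{2,4\}$,
\[
\prod_{i=1}^p\mathcal E_{\tau_i}=\mathcal E_{\tau_1+\dots+\tau_p}\exp\Big\{\frac{IV}{\bar\sigma^2}\sum_{i<i'}\tau_i\tau_{i'}\Big\}.
\]
By \eqref{eq:ig}, for small $\tau_i\ge0$ we have $\E_{k_0}[\prod_i\mathcal E_{\tau_i}]=\exp\{\epsilon\,\phi_p(\tau_1,\dots,\tau_p)\}$, where $\phi_p$ is analytic near $0$ and does not depend on $\epsilon$. Put
\[
\mathcal D\triangleq\sum_{i=0}^n(-1)^i\binom ni\mathcal E_{i\delta}.
\]
Then $\E_{k_0}[\mathcal D^p]$ is the finite difference of $e^{\epsilon\phi_p}$ at $0$ of order $n$ and step $\delta$ in each of the $p$ variables. Each derivative of positive order of $e^{\epsilon\phi_p}$ is $O(\epsilon)$ on a fixed neighborhood of $0$. Hence $\E_{k_0}[\mathcal D^p]\le C\epsilon\delta^{np}$ for $\delta\le\delta_0$. With \eqref{eq:ext} and the Cauchy--Schwarz inequality, we obtain
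\begin{equation}\label{eq:D}
\E_{k_0}[\mathcal D^2]\le C\epsilon\delta^{2n},\qquad
\E_{k_0}[\mathcal D^2;\zeta>t]\le C\epsilon\delta^{2n}(e^{k_0t}-1)^{-1/2}.
\end{equation}

\emph{Step 3: Poisson superposition.} For $\iota\in\{0,1\}$, consider a Poisson process of pairs (arrival time $t$, path) with intensity
\[
\Lambda_\iota=\frac{a_*}\epsilon\,dt\otimes\sum_{i\equiv\iota\ (\mathrm{mod}\ 2)}\binom ni\mathbb Q_{k_i},
\]
restricted to $\{-\zeta<t\le Nh\}$. These intensities are finite by \eqref{eq:ext}. Extend each path $X$ by zero to negative times. Let $\mathbb P_\iota^\epsilon$ be the law of the sum, over the Poisson points, of the vectors $\big(X(mh-t)-X((m-1)h-t)\big)_{m=1}^N$. Pairs outside the restriction would contribute zero.

Two Poisson processes with finite intensities have Hellinger affinity $\exp\{-\frac12\int(\sqrt{d\Lambda_0}-\sqrt{d\Lambda_1})^2\}$. Their squared total variation distance is at most one minus the squared affinity, and hence at most $\int(\sqrt{d\Lambda_0}-\sqrt{d\Lambda_1})^2$. With respect to $dt\otimes\mathbb Q_{k_0}$, the densities of $\Lambda_0$ and $\Lambda_1$ differ by $a_*\mathcal D/\epsilon$. The first density is at least $a_*/\epsilon$, because of the term $i=0$. Using $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x$ and \eqref{eq:D}, we get
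\[
\mathrm{TV}(\mathbb P_0^\epsilon,\mathbb P_1^\epsilon)^2\le\frac{a_*}\epsilon\Big(Nh\,\E_{k_0}[\mathcal D^2]+\int_0^\infty\E_{k_0}[\mathcal D^2;\zeta>t]\,dt\Big)\le CN\delta^{2n},
\]
with $C$ independent of $\epsilon$.

\emph{Step 4: the limit.} Fix $u_1,\dots,u_N\in\mathrm i\R$. Let $u(t)=u_m$ on $((m-1)h,mh]$ and $u(t)=0$ for $t\le0$. For factor $i$, let $\bar\psi_i$ solve $-\bar\psi_i'(t)=R_i(u(t),\bar\psi_i(t))$ for $t\le Nh$, with $\bar\psi_i(Nh)=0$. By \eqref{eq:affine}, a path of this factor that arrives at time $t$ contributes a vector with characteristic function $e^{\epsilon\bar\psi_i(t)}$. By Campbell's formula, factor $i$ therefore contributes
\[
\frac{k_i\theta_i}\epsilon\int_{-\infty}^{Nh}\big(e^{\epsilon\bar\psi_i(t)}-1\big)dt
\]
to the exponent of the characteristic function of $\mathbb P_\iota^\epsilon$. We have $\operatorname{Re}\bar\psi_i\le0$, and $\bar\psi_i(t)$ decays exponentially as $t\to-\infty$ by \eqref{eq:psi0}. By dominated convergence, the contribution tends to $k_i\theta_i\int_{-\infty}^{Nh}\bar\psi_i(t)\,dt$. This is the exponent of the stationary Heston factor, as one sees by applying \eqref{eq:affine} from an initial time that tends to $-\infty$. Thus $\mathbb P_\iota^\epsilon\to\mathbb P_\iota$ weakly. Total variation distance is lower semicontinuous under weak convergence, which completes the proof.
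\end{proof}

\section*{Appendix C: Formulas for parametric models}
\subsection*{Appendix C1: The Heston model}
Let $d=1$, $\nu=0$ and $L(t)=\mu t$, with $\theta,\sigma>0$. Put $\beta\triangleq r-c/2$ and $J\triangleq\int_0^hte^{-kt}dt=(\tilde h-h\lambda)/k$. Here $G'(w)=\theta(1+cz)$, so
\[
H=\theta\big[\tfrac12(u^2-u)+(\beta u+cu^2/2)z\big].
\]
We also have $\partial_z\Psi_t(u,0)=e^{-kt}(1+atu)+O(u^2)$ and $a=\beta-c/2$. Lemma \ref{lem:cum} gives
\begin{gather*}
\E[y_0]=(\mu-\theta/2)h,\qquad\var(y_0)=\theta h-\theta\beta(h-\tilde h)/k,\\
\mathbf c_m\triangleq\begin{pmatrix}K(\st^m\sd_1)\\K(\st^m\sd_2)\end{pmatrix}
=-\frac{\theta\tilde h\lambda^m}2\begin{pmatrix}\beta\tilde h\\c(\tilde h-\beta J)+2\beta^2J\end{pmatrix}.
\end{gather*}
\citet{wyh} use $\E[y_0]$, $\var(y_0)$, $\cov(y_0,y_1)$, $\cov(y_0,y_2)$ and $\cov(y_0^2,y_1)$. If $\sigma=4k\rho$, that is, if $\beta=0$, these equal
\[
(\mu-\theta/2)h,\qquad\theta h,\qquad0,\qquad0,\qquad-\theta c\tilde h^2/2 .
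\]
They depend on $(k,\sigma)$ only through $c\tilde h^2$, so they do not determine the parameters. The Feller condition does not exclude this case.

In this model one more moment of order three repairs the defect, and gives a simpler estimator than the general one. Since $r\le\sqrt{2kc}\le k+c/2$, we have $\beta\le k$, and so $\tilde h-\beta J\ge h\lambda>0$. Hence $\mathbf c_0=(\mathbf c_{0,1},\mathbf c_{0,2})^T\ne0$, and we can solve in turn:
\begin{gather*}
k=-\frac1h\log\frac{\mathbf c_0^T\mathbf c_1}{|\mathbf c_0|^2},\qquad
\theta=\frac{\var(y_0)}h-\frac{2(h-\tilde h)}{hk\tilde h^2}\mathbf c_{0,1},\qquad
\mu=\frac{\E[y_0]}h+\frac\theta2,\\
\beta=-\frac{2\mathbf c_{0,1}}{\theta\tilde h^2},\qquad
c=-\frac{2\mathbf c_{0,2}/(\theta\tilde h)+2\beta^2J}{\tilde h-\beta J},\qquad
\sigma=\sqrt{2kc},\qquad\rho=\frac{\beta+c/2}\sigma .
\end{gather*}
The formulas for $\theta$ and $\mu$ are those of \citet{wyh}. All these expressions are smooth near the true moments, at every parameter value. The resulting estimators are therefore asymptotically normal by Theorem \ref{thm:mom}.

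\subsection*{Appendix C2: Multi-factor models with jumps}
We give the formulas used in Corollary \ref{cor:par}, one factor at a time. If $\sigma>0$, then $\xi$ gives $k$, $\sigma=\sqrt{2kc}$ and $\rho=r/\sigma$. We next recover $\nu$. Let $\Lambda$ be the jump rate and $\mu_v$ the mean of $\Delta_v$. In case (a), $\nu=0$.

In cases (b) and (c), \eqref{eq:eta} gives $\kappa_{n+1}=\eta^{2,n}$ for $n\ge1$. Then \eqref{eq:kappa} gives $\nu^{0,3}$ and $\nu^{0,4}$. Since $\nu^{0,n}=\Lambda\,n!\,\mu_v^n$,
\[
\mu_v=\frac{\nu^{0,4}}{4\nu^{0,3}},\qquad\Lambda=\frac{\nu^{0,3}}{6\mu_v^3}.
\]

In case (d) we integrate by parts, as in score matching \citep{hyv}. Let $\Delta_s$ have conditional mean $\mu_s+\rho_J\Delta_v$ and variance $\sigma_s^2$. Put $\mathbf e=(1,\Delta_s,\Delta_v)^T$ and $\mathbf f=\Delta_s^4\Delta_v^2\,\mathbf e$. On $\{\Delta_v>0\}$, the gradient of the log density of $\nu$ is the row vector $\mathbf e^T\Theta$ for a constant $3\times2$ matrix $\Theta$. Its first column is $(\mu_s,-1,\rho_J)^T/\sigma_s^2$, and $\Theta_{12}=-1/\mu_v-\rho_J\mu_s/\sigma_s^2$. Since $\mathbf f$ vanishes on $\{\Delta_v=0\}$,
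\[
\Big(\int\Delta_s^4\Delta_v^2\,\mathbf e\,\mathbf e^Td\nu\Big)\Theta=-\int(\partial_{\Delta_s}\mathbf f,\ \partial_{\Delta_v}\mathbf f)\,d\nu .
\]
The matrix on the left is positive definite. Both sides involve only moments $\nu^{p,n}$ with $p\ge3$, $n\ge1$ and $p+n\le8$, and these equal $\eta^{p,n}$. Solving this linear system gives $\Theta$, and hence $\sigma_s^2$, $\mu_s$, $\rho_J$ and $\mu_v$. The rate $\Lambda$ is $\nu^{4,2}$ divided by the corresponding moment of the jump law, which is positive.

In every case $\nu$ is now known, and so is $\kappa_2=\eta^{2,1}-\nu^{2,1}$. In cases (a), (b) and (d), \eqref{eq:kappa} gives
\[
\kappa_1=\frac1c\Big(\kappa_2-\frac{\nu^{0,2}}{2k}\Big),\qquad\theta=\kappa_1-\frac{\nu^{0,1}}k .
\]
In case (c), $\kappa_1=\nu^{0,1}/k$. Then \eqref{eq:eta} gives every $\eta_j^{p,0}$, and
\[
L_p=\bar\eta^p-\sum_j\eta_j^{p,0},\qquad p\le8 .
\]
If $L(t)=\mu t$, then $\mu=L_1$. If $L$ has normal jumps $\Delta$, then $L_p$ is the $p$th moment of its L\'evy measure for $p\ge2$. The same integration by parts, with $\mathbf e=(1,\Delta)^T$ and $\mathbf f=\Delta^4\mathbf e$, gives the mean and variance of $\Delta$ from $L_3,\dots,L_6$. The rate follows from $L_4$, and $\mu$ from $L_1$. Every operation above is smooth near the true value of $\bftheta$.

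\end{document}
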